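\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OMD}{\mathrm{OMD}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bfseries Limits of Additive Regularization for Structured Loss Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
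\maketitle

\begin{abstract}
Barman, Gopalan and Saha obtain low-regret algorithms for structured loss spaces by adding up simple regularizers. We determine how far this method can go. For $N$ experts, we give an explicit loss space with minimax regret $O(\sqrt T)$ on which lazy mirror descent has regret $\Omega(\sqrt{T\ln N})$ for every sum of quadratic, separable, ridge and permutation-invariant regularizers. We then allow sums from an arbitrary dictionary of $2^b$ regularizers. Over the symmetric loss spaces with minimax regret at most $\sqrt T$, and for $N\le b\le 2^N$, the best dictionary guarantees regret $\Theta\big(\sqrt{T\ln N/\ln(1+\log_N b)}\big)$. For arbitrary learners that are told $b$ bits about the loss space, the answer is $\Theta\big(\sqrt{T\ln N/\ln\ln(N+b)}\big)$, including for $b=0$. The upper bounds rest on two further results. Every symmetric loss space has $N^\epsilon$ experts that already account for an $\Omega(\sqrt\epsilon)$ fraction of its regret, and one nearly linear-time learner is optimally competitive against all these spaces at once.
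\end{abstract}

\section{Introduction}

In prediction with expert advice, the regret $\Theta(\sqrt{T\ln N})$ for $N$ experts and $T$ rounds is a statement about arbitrary bounded losses \citep{CBL06}. If the loss vectors are confined to a known set $\cL$, the factor $\ln N$ can often be replaced by a smaller \emph{regret factor} $\omega(\cL)$. This factor is $O(d)$ for losses in a $d$-dimensional subspace \citep{HKLM16} and $O(\ln(s+1))$ for $s$-sparse losses \citep{KP16}.

\citet{BGS17} turned these examples into a method. If two loss spaces have good regularizers for online mirror descent (OMD), then the sum of the regularizers is good for the Minkowski sum of the spaces. Quadratic forms and squared $\ell_q$ norms thus suffice for noisy low-rank, noisy sparse, and low-rank plus sparse losses. A short list of building blocks covers many problems.

It is natural to ask whether some manageable list covers all of them. A good regularizer exists for every symmetric loss space \citep{SST11,GSJ24}, and the question is whether it can always be assembled from standard parts. Barman et al.\ also ask, in their conclusion, what can be achieved by a learner who knows that the losses are structured but does not know the structure. We answer both questions, up to constant factors, for the class of all centrally symmetric loss spaces with a given regret factor.

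\paragraph{Our Results and Techniques:}
The first result is an explicit example (Theorem~\ref{thm:plane}). The experts are the points of a finite affine plane, and the atoms of the loss space are the indicators of lines and points. The minimax regret is $O(\sqrt T)$. Yet no sum of convex functions of linear forms and permutation-invariant convex functions improves on exponential weights by more than a constant factor. This covers every regularizer in \citet{BGS17}, with any number of terms and any weights.

The main result (Theorem~\ref{thm:main}) gives the optimal regret as a function of the size of the list of building blocks. It also gives the optimal regret when OMD is replaced by arbitrary learners. In both models, regret within a constant factor of optimal requires $2^{N^{\Omega(1)}}$ bits of information about the loss space, and $2^{N^\epsilon}$ bits suffice for any fixed $\epsilon>0$; see Table~\ref{tab:main}.

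The lower bounds for sums come from an inequality that bounds the curvature of a regularizer, added over $\ln N$ scales, by its range. The inequality is linear in the regularizer, so it passes from building blocks to sums of any length. The upper bounds use a locality theorem (Theorem~\ref{thm:local}): the regret factor is at most $O(\ln N/\ln k)$ times that of the hardest $k$ experts. They also use a learner that knows nothing about $\cL$ and has regret $O(\sqrt{(1+\omega(\cL))T\ln N/\ln\ln N})$ (Theorem~\ref{thm:oblivious}).

\paragraph{Related work.}
\citet{SST11}, building on \citet{Pisier75}, proved that mirror descent with a suitable regularizer is optimal up to logarithmic factors. \citet{GSJ24} obtained constant-factor optimality and compute such a regularizer in time exponential in the dimension. Particular regularizers are known to be suboptimal, for example quadratic ones \citep{LD19}, and the Euclidean and entropic ones under sparse losses \citep{GMS26}. Those examples are repaired by another simple regularizer. Our lower bounds apply to all sums from any fixed dictionary, and they are matched by upper bounds.

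Unknown structure has been studied for subspaces \citep{HKLM16,KL17}, small covers \citep{CM17} and hidden clusters \citep{GCGM13}. \citet{FRS17} compete with empirical Rademacher complexity, at a cost of factors logarithmic in $N$ for experts. The lower bound of \citet{GCGM13} for $\ln N$ hidden clusters already shows that ignorance of the loss space can cost a factor $\sqrt{\ln N/\ln\ln N}$. We prove that this is the worst case over all symmetric structures, and we determine how the cost falls with prior information. Techniques taken from other work are credited where they are used.

\section{Notation and Preliminaries}

Let $\Delta_N$ be the probability simplex, with vertices $e_i$. For $A\subseteq[N]$, let $\one_A$ be its indicator vector and $u_A=\one_A/|A|$. Put $u=u_{[N]}$. The letters $c,C,N_0$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We use Khintchine's inequality in the form $\E|\Xi|\ge\sqrt{n/2}$ for a sum $\Xi$ of $n$ independent fair signs.

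\subsection{Problem setup}

A \emph{loss space} is a nonempty compact set $\cL\subseteq[-1,1]^N$ with $\cL=-\cL$. The convex ones are the atomic norm balls on which the bounds of \citet{BGS17} are based. The map $\ell\mapsto(\one+\ell)/2$ moves our examples into $[0,1]^N$ and halves all regrets. The dual seminorm is $\|h\|^*_\cL=\max_{\ell\in\cL}\ell\cdot h$.

In round $t$ a learner $\mathsf A$, who knows $T$, picks $p_t\in\Delta_N$ and then sees $\ell_t\in\cL$. Define
\begin{gather*}
\Reg_T(\mathsf A,\cL)=\sup_{\ell_1,\dots,\ell_T\in\cL}\Big(\sum_t p_t\cdot\ell_t-\min_i\sum_t\ell_t(i)\Big),\\
V_T(\cL)=\inf_{\mathsf A}\Reg_T(\mathsf A,\cL),\qquad
\omega(\cL)=\sup_{T\ge1}V_T(\cL)^2/T .
\end{gather*}
Learners are deterministic, since a random $p_t$ can be replaced by its mean. The Hedge algorithm has regret at most $\sqrt{2T\ln N}$ on $[-1,1]^N$. We call $-\ell_t$ the \emph{gain} vector.

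\subsection{Online Mirror Descent}

A \emph{regularizer} is a lower semicontinuous convex function $R:\Delta_N\to\R\cup\{+\infty\}$ that is finite on the relative interior. We write $\OMD(R)$ for mirror descent with lazy projections, also called follow the regularized leader:
\[
p_t\in\argmin_{p\in\Delta_N}\Big(R(p)+\sum_{s<t}\ell_s\cdot p\Big).
\]
The learning rate is absorbed into $R$. Ties are broken by any rule that depends only on the cumulative loss. Remark~\ref{rem:greedy} discusses the version with greedy projections.

\subsection{Martingale energy}

Let $\epsilon_1,\dots,\epsilon_m$ be independent fair signs, and let $X$ be an $\R^N$-valued function of them. The martingale $x_t=\E[X\mid\epsilon_1,\dots,\epsilon_t]$ has the form $x_t=x_{t-1}+\epsilon_th_t$, where $h_t$ depends only on earlier signs. Its \emph{energy} is
\[
\cE(X)=\E\sum_{t=1}^m(\|h_t\|^*_\cL)^2 .
\]
The map $X\mapsto\sqrt{\cE(X)}$ is a seminorm that vanishes on constants. Let $\cE(\cL)$ be the supremum of $\cE(X)$ over all $m$ and all $\Delta_N$-valued $X$. For such $X$, Pinsker's inequality and the chain rule give
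\begin{equation}\label{eq:pinsker}
\E\sum_t\|h_t\|_1^2\le2\sum_t\E\,\KL(x_t\|x_{t-1})=2\,\E\,\KL(X\|x_0)\le2\ln N .
\end{equation}
The next lemma is a version of the results of \citet{Pisier75}, \citet{SST11} and \citet{GSJ24}. Appendix~\ref{app:energy} proves it in the form we need.

\begin{lemma}\label{lem:energy}
Every loss space satisfies $\cE(\cL)/24\le\omega(\cL)\le2\cE(\cL)$. Moreover, there is a regularizer $R_\cL$ such that, for every $T$ and a suitable $\eta>0$, $\OMD(R_\cL/\eta)$ has regret at most $\sqrt{2\cE(\cL)T}$ on $\cL$.
\end{lemma}

\subsection{Loss spaces from set systems}

For a family $\cF$ of subsets of $[N]$, let $\cL(\cF)=\conv\{\pm\one_A:A\in\cF\}$. Consider a complete binary tree whose internal nodes are labelled by sets of $\cF$, each node having an ``in'' child and an ``out'' child. The tree is \emph{shattered} if every root-to-leaf path describes the memberships of some expert. The \emph{Littlestone dimension} $d$ is the largest depth of a shattered tree.

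We use two published results. Let $\mathfrak R_T$ be the supremum of $\E\max_i\sum_{t\le T}\epsilon_t\one_{A_t}(i)$, where $A_t\in\cF$ may depend on $\epsilon_1,\dots,\epsilon_{t-1}$. Then $V_T(\cL(\cF))\le2\mathfrak R_T$ \citep{RST15}; signs and convex hulls do not change this sequential Rademacher complexity. Also $\mathfrak R_T\le C\sqrt{dT}$ \citep{ABDMNY21}. Hence $\omega(\cL(\cF))\le Cd$.

\begin{lemma}\label{lem:chains}
Suppose $\cF$ is a union of chains under inclusion, each with at most $s$ sets, and sets from different chains share at most $r\ge1$ elements. Then $\omega(\cL(\cF))\le C\ln(2rs)$.
\end{lemma}

\begin{proof}
Take a shattered tree of depth $d\ge1$ whose root label lies in the chain $\mathcal C$. Let $a\le d-1$ be maximal such that the top $a$ levels of the root's ``in'' subtree use only labels from $\mathcal C$. A chain induces at most $s+1$ membership patterns, so $2^a\le s+1$. If $a<d-1$, some node on the next level has a label from another chain. The leaves under its ``in'' child correspond to distinct experts that lie in both this label and the root label. Thus $2^{d-2-a}\le r$. In either case $d\le2+\log_2(s+1)+\log_2r$.
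\end{proof}

\begin{lemma}\label{lem:random}
Draw $M$ independent uniformly random subsets of $[N]$, of prescribed sizes at most $N^{1/3}$. With probability at least $3/4$, no two share $r=\lceil6\log_NM\rceil+6$ elements.
\end{lemma}

\begin{proof}
A pair $A,A'$ does so with probability at most $\binom{|A|}{r}(|A'|/N)^r\le N^{-r/3}\le(MN)^{-2}$.
\end{proof}

\section{Online Learning with Sums of Regularizers}

A \emph{dictionary} $\cD$ is a set of regularizers, and $\cone(\cD)$ is the set of their nonnegative linear combinations. A \emph{library} $\mathcal B$ is a set of arbitrary learners. For an integer $b\ge0$, define
\begin{align*}
F_T^{\rm sum}(N,b,\omega)&=\inf_{|\cD|\le2^b}\ \sup_{\cL:\,\omega(\cL)\le\omega}\ \inf_{R\in\cone(\cD)}\Reg_T(\OMD(R),\cL),\\
F_T^{\rm any}(N,b,\omega)&=\inf_{|\mathcal B|\le2^b}\ \sup_{\cL:\,\omega(\cL)\le\omega}\ \min_{\mathsf A\in\mathcal B}\Reg_T(\mathsf A,\cL).
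\end{align*}
In the first model each building block has a $b$-bit description. The number of terms and their real weights are unrestricted, and they are chosen with full knowledge of $\cL$ and $T$. In the second model the learner is arbitrary but is told only $b$ bits about $\cL$.

\begin{theorem}[Main Result]\label{thm:main}
Let $N\ge N_0$, $0\le b\le2^N$ and $1\le\omega\le\ln N$. Put $k=\log_N(N+b)$. Then
\begin{align}
F_T^{\rm sum}(N,b,\omega)&\asymp\sqrt{T\ln N\cdot\min\Big\{1,\frac{\omega}{\ln(1+k)}\Big\}}&&\text{for all }T\ge N^4,\label{eq:sum}\\
F_T^{\rm any}(N,b,\omega)&\asymp\sqrt{T\ln N\cdot\min\Big\{1,\frac{\omega}{\ln\ln(N+b)}\Big\}}&&\text{for all }T\ge\ln^2N.\label{eq:any}
\end{align}
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Bits $b$}&\textbf{Sums of Regularizers}&\textbf{Arbitrary Learners}\\\hline
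$0\le b\le N^{O(1)}$&$\sqrt{T\ln N}$&$\sqrt{T\ln N/\ln\ln N}$\\\hline
$N^{\ln N}$&$\sqrt{T\ln N/\ln\ln N}$&$\sqrt{T\ln N/\ln\ln N}$\\\hline
$2^{N^\epsilon}$, fixed $\epsilon\in(0,1]$&$\sqrt{T/\epsilon}$&$\sqrt{T/\epsilon}$\\\hline
\end{tabular}
\caption{Order of the best guarantee over loss spaces with $\omega(\cL)\le1$, for large $N$ and $T$.}
\label{tab:main}
\end{table}

The hard loss spaces in Theorem~\ref{thm:main} are random. For the usual building blocks, which form a continuum, there is an explicit one. Call a regularizer \emph{elementary} if it is invariant under permutations of the experts, or if it is a \emph{ridge function} $\phi(w\cdot x)$ with $\phi$ convex and $w\in\R^N$. Sums of elementary regularizers include all positive semidefinite quadratic forms, all separable convex functions, all squared $\ell_p$ norms, and $\|Wx\|_p^p$ for every matrix $W$ and $p\ge1$.

\begin{theorem}[An Explicit Example]\label{thm:plane}
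Let $q$ be a prime power with $N=q^2\ge N_0$. Let $\cF$ consist of the lines and singletons of $\mathbb F_q^2$, and let $\cL=\cL(\cF)$. Then $V_T(\cL)\le C\sqrt T$ for all $T$. However, for every $T\ge N^4$ and every finite sum $R$ of elementary regularizers,
\[
\Reg_T(\OMD(R),\cL)\ge c\sqrt{T\ln N}.
\]
\end{theorem}

The rest of this section proves the upper bound in \eqref{eq:sum}. Section~\ref{sec:oblivious} proves the upper bound in \eqref{eq:any}. Section~\ref{sec:lower} proves both lower bounds and Theorem~\ref{thm:plane}.

\subsection{A locality theorem}

For $S\subseteq[N]$, let $\cL_S\subseteq[-1,1]^S$ be the projection of $\cL$ onto the experts in $S$.

\begin{theorem}[Locality]\label{thm:local}
For every loss space $\cL$ and every integer $2\le k\le N$,
\[
\omega(\cL)\le C\,\frac{\ln N}{\ln k}\,\max_{|S|=k}\omega(\cL_S).
\]
\end{theorem}

The cube shows that the factor is optimal. The proof cuts a martingale into pieces that each reveal about $\ln k$ nats, and simulates most of each piece on $k$ sampled experts.

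\begin{proof}
Put $\cE_k=\max_{|S|=k}\cE(\cL_S)$. By Lemma~\ref{lem:energy}, it suffices to show $\cE(\cL)\le C\cE_k\ln N/\ln k$.

Let $\rho=\max_{\ell\in\cL}\max_{i,j}(\ell(i)-\ell(j))/2$. A one-step martingale from $(e_i+e_j)/2$ to $\{e_i,e_j\}$ shows that $\cE_k\ge\rho^2$. If the coordinates of $h$ sum to zero, then $\|h\|^*_\cL\le\rho\|h\|_1$. So \eqref{eq:pinsker} gives $\cE(\cL)\le2\cE_k\ln N$, which settles bounded $k$. We may therefore put $K=k-1$ and assume
\[
\kappa:=(\ln K-1)/144\ge1 .
\]
Call a $\Delta_N$-valued $X$ \emph{short} if $\KL(X\|\E X)\le4\kappa$ for every outcome of the signs. Let $H$ be the supremum of the energies of short $X$. It is finite by \eqref{eq:pinsker}.

\emph{Step 1: every $\Delta_N$-valued $X$ satisfies}
\begin{equation}\label{eq:pieces}
\cE(X)\le H\big(1+\E\,\KL(X\|\E X)/\kappa\big).
\end{equation}
Let $\tau_0=0$. Let $\tau_{j+1}$ be the first $t>\tau_j$ with $\KL(x_t\|x_{\tau_j})\ge\kappa$, or $m$ if there is none. For probability vectors $x\pm h$ and $y$ we have
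\[
\tfrac12\KL(x+h\|y)+\tfrac12\KL(x-h\|y)\le\KL(x\|y)+\ln2 .
\]
Hence each piece ends at divergence at most $2\kappa+2\ln2\le4\kappa$ from its start. Conditionally on the past, it is short and has energy at most $H$. By the chain rule, the divergences of the pieces have expected sum $\E\,\KL(X\|\E X)$. Every piece but the last has divergence at least $\kappa$. This bounds the expected number of pieces and proves \eqref{eq:pieces}.

\emph{Step 2: splitting a short $X$.} Put $q=\E X$, and $r_i=X_i/q_i$ on the support of $q$. Write $X=y+z$, where $z$ keeps the coordinates with $r_i>K$. Let $|y|,|z|$ be their total masses. Since $r\ln r-r+1\ge0$,
\begin{equation}\label{eq:tail}
\sum_{i:\,r_i>K}X_i(\ln r_i-1)\le\KL(X\|q)\le4\kappa .
\end{equation}
In particular $|z|\le1/36$. So
\[
Y=\tfrac12y+\big(1-\tfrac12|y|\big)q\qquad\text{and}\qquad Z=36z+(1-36|z|)q
\]
are probability vectors, and $X-q=2(Y-q)+\frac1{36}(Z-q)$.

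\emph{Step 3: the energy of $Z$.} If $r_i\le K$ then $Z_i\le q_i$. Otherwise $Z_i\le37X_i$, and $37\ln(37r_i)\le40(\ln r_i-1)$ because $\ln r_i\ge145$. By \eqref{eq:tail}, $\KL(Z\|q)\le160\kappa$. Since $\E\,\KL(Z\|\E Z)\le\E\,\KL(Z\|q)$, inequality \eqref{eq:pieces} gives $\cE(Z)\le161H$.

\emph{Step 4: the energy of $Y$.} Draw $i_0,i_1,\dots,i_K$ independently from $q$, and independently of the signs. For a fixed outcome of the signs, run rejection sampling on $i_1,\dots,i_K$: accept $i$ with probability $y_i/(Kq_i)$, and stop at the first acceptance. Some index is accepted with probability
\[
\pi=1-(1-|y|/K)^K\ge|y|/2,
\]
and it then has law $y/|y|$. Output the accepted index with probability $|y|/(2\pi)$. In all other cases output $i_0$. The output has law $Y$.

Let $\widehat Y$ be the law of the output given both the sample and the signs. For each fixed sample, $\widehat Y$ is a function of the signs with values in a simplex on at most $k$ experts, so $\cE(\widehat Y)\le\cE_k$. Its average over samples is $Y$. Convexity gives $\cE(Y)\le\cE_k$.

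Combining Steps 2--4 and taking the supremum over short $X$,
\[
\sqrt H\le2\sqrt{\cE_k}+\tfrac1{36}\sqrt{161H}\le2\sqrt{\cE_k}+\tfrac12\sqrt H .
\]
So $H\le16\cE_k$. By \eqref{eq:pieces} and \eqref{eq:pinsker}, $\cE(\cL)\le16\cE_k(1+\ln N/\kappa)$.
\end{proof}

\subsection{Proof of the upper bound in \eqref{eq:sum}}

The negative entropy alone gives regret $\sqrt{2T\ln N}$. This suffices if $k<10$ or $\omega\ge\ln(1+k)$. Otherwise let $s=\lfloor k/4\rfloor$, so that $2\le s\le N$.

Given $\cL$, record for each $S$ of size $s$ the points of the grid $(\frac1s\mathbb Z\cap[-1,1])^S$ that lie within $1/s$ of $\cL_S$ in the maximum norm. This record takes at most $\binom Ns(2s+1)^s\le N^{3s}\le b$ bits. Let $\cL'$ consist of all $\ell\in[-1,1]^N$ whose restriction to every such $S$ is within $1/s$ of a recorded point. Then $\cL'$ is a loss space, it contains $\cL$, and it is determined by the record. Let $\cD$ consist of the regularizers $R_{\cL'}$ from Lemma~\ref{lem:energy}, one for each record that occurs.

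For $h$ supported on $S$ we have $\|h\|^*_{\cL'}\le\|h\|^*_\cL+\frac2s\|h\|_1$. Applying \eqref{eq:pinsker} on $S$ gives
\[
\sqrt{\cE(\cL'_S)}\le\sqrt{\cE(\cL)}+\tfrac2s\sqrt{2\ln s}\le C\sqrt\omega .
\]
By Theorem~\ref{thm:local} and Lemma~\ref{lem:energy}, a multiple of $R_{\cL'}$ has regret $O(\sqrt{\omega T\ln N/\ln s})$ on $\cL'$, and hence on $\cL$. Finally, $\ln s\asymp\ln(1+k)$. \qed

\section{Online Learning for Unknown Loss Spaces}\label{sec:oblivious}

\begin{theorem}[Unknown Structure]\label{thm:oblivious}
For $N\ge N_0$ and $T\ge\ln^2N$ there is a learner $\mathsf A$, using $N^{1+o(1)}$ arithmetic operations per round, such that every loss space satisfies
\[
\Reg_T(\mathsf A,\cL)\le C\sqrt{(1+\omega(\cL))\,T\,\frac{\ln N}{\ln\ln N}} .
\]
\end{theorem}

Since $\ln\ln(N+b)=\ln k+\ln\ln N$, the upper bound in \eqref{eq:any} follows by taking the best of Hedge, this learner, and the library of tuned learners $\OMD(R_{\cL'}/\eta)$ constructed above. That construction is valid for every $T$.

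We first show that a space with a small regret factor contains no long threshold pattern. This is a mean-square version of the fact that $m$ thresholds have Littlestone dimension about $\log_2m$; see \citet{ALMM19}.

\begin{lemma}\label{lem:threshold}
Let $a_1,\dots,a_{m+1}$ be experts, let $\nu_1,\dots,\nu_m$ be distributions on $\cL$, and let $\theta>0$. Suppose $\E_{\ell\sim\nu_j}(\ell(a_i)-\ell(a_{i'}))^2\ge\theta^2$ whenever $i\le j<i'$. Then $\omega(\cL)\ge\theta^2\lfloor\log_2(m+1)\rfloor/16$.
\end{lemma}

\begin{proof}
Let $D=\lfloor\log_2(m+1)\rfloor$, and fix an integer $n\ge4/\theta^2$. Run a tournament among $a_1,\dots,a_{2^D}$ in $D$ phases of $n$ rounds. In each phase, order the survivors by index and match the lower half with the upper half. Let $j$ be the largest index in the lower half. Play independent draws from $\nu_j$, each multiplied by a fair sign. From each pair keep the expert with the larger gain in this phase, breaking ties by a fair coin.

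The difference $W$ of the gains in a pair is a sum of $n$ independent symmetric terms bounded by $2$, and $\E W^2\ge n\theta^2\ge4$. Thus $\E W^4\le3(\E W^2)^2+4\E W^2\le4(\E W^2)^2$. H\"older's inequality gives $\E|W|\ge\theta\sqrt n/2$. Both experts have expected gain zero, so the winner has expected gain at least $\theta\sqrt n/4$.

Given the past, each survivor wins its next match with probability $1/2$. So after any phase the eventual champion is uniform among the survivors. Its expected total gain is therefore at least $D\theta\sqrt n/4$, while every learner has expected gain zero. Hence $V_{nD}(\cL)^2/(nD)\ge D\theta^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Let $K=\lceil\sqrt{\ln N}\rceil$. Split the rounds into $K$ nonempty epochs of length at most $\tau=\lceil T/K\rceil$. Write
\[
d_j(i,i')^2=\frac1\tau\sum_{t\in\text{epoch }j}(\ell_t(i)-\ell_t(i'))^2 .
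\]

\emph{The algorithm.} A \emph{plan} is a sequence $(c_j,\theta_j,r_j)_{j\le K}$ with $c_j\in[j]$, $\theta_j\in\{1/K,2/K,\dots,2\}$ and $r_j\in\{0,\dots,\lceil\log_2N\rceil\}$. Set $\Lambda=\ln N+K\ln2$, $Q=\tau\sum_j\theta_j^2$ and $\eta=\min\{1/4,\sqrt{\Lambda/Q}\}$. Each plan defines a learner that starts with $S_1=[N]$ and does the following in epoch $j$.
\begin{enumerate}
\item Choose the \emph{anchor} $a_j=\min S_j$.
\item Give weight $1$ to every expert in $S_j$. In each round play proportionally to the weights. Then multiply the weight of $i$ by $1+\eta z_t(i)$, where $z_t(i)=\ell_t(a_{c_j})-\ell_t(i)$.
\item At the end of the epoch, form
\[
C_j=\Big\{i\in S_j:\ d_j(i,a_{c_j})\le\theta_j,\ \ \min_{c\le j}d_j(i,a_c)\ge\theta_j-1/K\Big\}.
\]
Order $C_j$ by increasing loss in this epoch, breaking ties by index. Let $S_{j+1}$ consist of its first $\min\{2^{r_j},|C_j|\}$ members. If $C_j$ is empty, play $u$ from then on.
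\end{enumerate}
Step 2 is the Prod algorithm of \citet{CMS07}, for which we use a quantile bound in the sense of \citet{CFH09}. The learner $\mathsf A$ runs Hedge over all plans. There are $\exp(O(K\ln\ln N))=N^{o(1)}$ of them. This gives the running time, and $\mathsf A$ has regret $O(\sqrt{TK\ln\ln N})$ to the best plan.

\emph{A good plan.} Fix the losses and a best expert $i^*$. We define a plan inductively so that $i^*\in S_j$ for all $j$. Let $a_{c_j}$ be a $d_j$-nearest anchor to $i^*$ among $a_1,\dots,a_j$. Let $\theta_j$ be the least allowed value that is at least this distance. Then $i^*\in C_j$. Let $U_j$ consist of $i^*$ and its predecessors in $C_j$, and put $r_j=\lceil\log_2|U_j|\rceil$. Then $i^*\in S_{j+1}$ and $|S_{j+1}|\le2|U_j|$.

Let $W$ be the total weight at the end of epoch $j$. We have $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$. Every $i\in U_j$ satisfies $\sum_tz_t(i)\ge\sum_tz_t(i^*)$ and $\sum_tz_t(i)^2\le\tau\theta_j^2$, with sums over the epoch. Hence
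\[
\ln|U_j|+\eta\sum_tz_t(i^*)-\eta^2\tau\theta_j^2\ \le\ \ln W\ \le\ \ln|S_j|+\eta\sum_tp_t\cdot z_t .
\]
The regret to $i^*$ in epoch $j$ is thus at most $\eta^{-1}\ln(2|S_j|/|S_{j+1}|)+\eta\tau\theta_j^2$. The logarithms telescope, so the plan has total regret at most
\begin{equation}\label{eq:plan}
\Lambda/\eta+\eta Q\le2\sqrt{\Lambda Q}+8\Lambda .
\end{equation}

\emph{Bounding $Q$.} Put $a_{K+1}=i^*$. If $i\le j<i'$, then $a_{i'}\in S_{j+1}\subseteq C_j$, and so $d_j(a_i,a_{i'})\ge\theta_j-1/K$. Suppose that $m$ epochs $j_1<\dots<j_m$ have $\theta_j-1/K\ge\theta>0$. Apply Lemma~\ref{lem:threshold} to $a_{j_1},\dots,a_{j_m},a_{K+1}$ and the empirical loss distributions of these epochs. It gives $\theta^2\le16\omega(\cL)/\lfloor\log_2(m+1)\rfloor$. Applying this to the $m$th largest value of $\theta_j-1/K$, for each $m$, we get
\[
\sum_j\theta_j^2\le\frac2K+\sum_{m=1}^K\frac{32\,\omega(\cL)}{\lfloor\log_2(m+1)\rfloor}\le C(1+\omega(\cL))\frac K{\ln K}.
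\]
So $Q\le C(1+\omega(\cL))T/\ln\ln N$. Substitute this and $\Lambda=O(\ln N)$ in \eqref{eq:plan}. For $T\ge\ln^2N$, both $8\Lambda$ and the regret of Hedge are $O(\sqrt{T\ln N/\ln\ln N})$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Throughout this section $N\ge N_0$. For a convex function $f$ on $\Delta_N$, define
\[
f^\circ(x)=f\Big(\frac{x+u}2\Big),\qquad
\Gamma_f(x,x')=\frac{f(x)+f(x')}2-f\Big(\frac{x+x'}2\Big),\qquad
\gap(f)=\frac1N\sum_if(e_i)-f(u).
\]
All three are linear in $f$. The last two are nonnegative and vanish on affine functions. If $R$ is a regularizer, then $R^\circ$ is finite and continuous on $\Delta_N$.

We begin with a generic lemma: low regret forces a small range and a large curvature. Its starting point, that the regret of lazy mirror descent is never negative, is due to \citet{GM16}.

\begin{lemma}\label{lem:generic}
Let $\cL$ be a convex loss space containing every $e_i$. Let $T\ge N^4$ and $1\le B\le\sqrt{T\ln N}$, and suppose $\Reg_T(\OMD(R),\cL)\le B$. Then
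\begin{enumerate}
\item[(i)] $\gap(R^\circ)\le B$;
\item[(ii)] $\Gamma_R(x,x')\ge cT/B$ whenever $x,x'\in\Delta_N$ have all coordinates at least $1/(2N)$ and $\|x-x'\|^*_\cL\ge1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\min R=0$, and let $\Phi(G)=\max_{p\in\Delta_N}(G\cdot p-R(p))$. Let $P(G)$ be the maximizer played when the cumulative gain is $G$. We have $\Phi(0)=0$ and $\Phi(G+g)\ge\Phi(G)+g\cdot P(G)$. So on any sequence with cumulative gain $G$, the learner gains at most $\Phi(G)$. Its regret is then at least $\max_iG_i-\Phi(G)\ge0$. Since $\cL$ contains the unit $\ell_1$ ball,
\begin{equation}\label{eq:phi}
\Phi(G)\ge\max_iG_i-B\qquad\text{whenever }\|G\|_1\le T .
\end{equation}

Let $y\in\Delta_N$ have all coordinates at least $1/(2N)$. Let $G$ be a subgradient of $R$ at $y$, shifted by a multiple of $\one$ so that $\max_iG_i=0$. The concave function $\psi(s)=sG\cdot y-\Phi(sG)$ has $\psi(0)=0$ and $\psi(1)=R(y)\ge0$. So it is nonnegative on $[0,1]$. By \eqref{eq:phi}, $\psi(s)\le B-s\|G\|_1/(2N)$ whenever $0\le s\|G\|_1\le T$. As $2NB<T$, this forces $\|G\|_1\le2NB$, and then $R(y)=\psi(1)\le B$. This proves (i).

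For (ii), take $y=(x+x')/2$ with $G$ as above, and put $h=(x-x')/2$. Choose $g\in\cL$ with $g\cdot h\ge1/16$. Let $\tau=\lfloor T/4\rfloor$ and $\delta=B/\tau$, and note that $\|G\|_1\le\tau$. For any integer $j$ with $|j|\le\tau$, the adversary can reach $G+jg$ in $2\tau$ rounds. It can then play the pair of gains $g,-g$ a total of $\tau$ times, and pad with zeros. The regret before the pairs is nonnegative. Each pair leaves the experts' totals unchanged and adds the same amount to the regret. Hence
\[
g\cdot\big(P(G+(j+1)g)-P(G+jg)\big)\le\delta .
\]
Since $y$ is a maximizer for $G$, monotonicity of subgradients gives $g\cdot P(G-g)\le g\cdot y$. So for $1\le n\le\tau$,
\[
\Phi(G+ng)\le\Phi(G)+n\,g\cdot P(G+ng)\le\Phi(G)+n\,g\cdot y+2n^2\delta .
\]
Therefore
\[
R(y+h)\ge(G+ng)\cdot(y+h)-\Phi(G+ng)\ge R(y)+G\cdot h+n/16-2n^2\delta .
\]
The same holds with $(-g,-h)$ in place of $(g,h)$. Averaging the two gives $\Gamma_R(x,x')\ge n/16-2n^2\delta$. Take $n=\lfloor1/(64\delta)\rfloor$, which lies in $[1,\tau]$. Then $\Gamma_R(x,x')\ge n/32\ge\tau/(4096B)$.
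\end{proof}

\subsection{Arbitrary dictionaries: the lower bound in \eqref{eq:sum}}

Fix $\cD$ with $|\cD|\le2^b$. Let $J=\lfloor\frac13\log_2N\rfloor$ and $m=3N(b+2)$. For each $0\le j<J$ and $a\in[m]$, independently draw a uniformly random pair of disjoint sets $A_{ja},A'_{ja}$, each of size $2^j$. We claim that, with probability at least $3/4$, every $R\in\cD$ satisfies
\begin{equation}\label{eq:poincare}
\frac1m\sum_{j,a}\Gamma_{R^\circ}(u_{A_{ja}},u_{A'_{ja}})\le2\gap(R^\circ).
\end{equation}

Fix $R\in\cD$. Subtract an affine function from $R^\circ$ to obtain $f$ with $f\ge0=f(u)$. Then $f\le\max_if(e_i)\le N\gap(f)$, so every summand lies in $[0,N\gap(f)]$. We may assume $\gap(f)>0$. Let $f_j$ be the mean of $f(u_A)$ over all sets of size $2^j$. The summand $(j,a)$ has mean $f_j-f_{j+1}$. Thus the left side of \eqref{eq:poincare} has mean $f_0-f_J\le\gap(f)$. By the multiplicative Chernoff bound, \eqref{eq:poincare} fails with probability at most $e^{-m/(3N)}=e^{-(b+2)}$. A union bound proves the claim.

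We have $mJ\le N^{k+2}$. By Lemma~\ref{lem:random}, we can fix an outcome for which the claim holds and any two sets $A_{ja}$ share $O(k)$ elements. Let $\cF$ consist of the sets $A_{ja}$ and all singletons, and let $\cL=\cL(\cF)$. Lemma~\ref{lem:chains} with $s=1$ gives $\omega(\cL)\le C\ln(1+k)$.

By linearity, \eqref{eq:poincare} holds for every $R\in\cone(\cD)$. Suppose such an $R$ has regret at most $B=c_1\sqrt{T\ln N}$ on $\cL$. In each summand, $R$ is evaluated at two points that differ by $\frac12(u_{A_{ja}}-u_{A'_{ja}})$. The vector $\one_{A_{ja}}$ shows that this difference has dual norm at least $1/2$. Lemma~\ref{lem:generic} and \eqref{eq:poincare} then give $cJT/B\le2B$. This is false for a small enough absolute constant $c_1$.

Finally, let $\gamma^2=\min\{1,\omega/(C\ln(1+k))\}$, so that $\omega(\gamma\cL)\le\omega$. The regret of $\OMD(R)$ on $\gamma\cL$ is $\gamma$ times that of $\OMD(R/\gamma)$ on $\cL$. It is therefore at least $c_1\gamma\sqrt{T\ln N}$. \qed

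\subsection{The affine plane: proof of Theorem~\ref{thm:plane}}

Two distinct members of $\cF$ share at most one point, so $\omega(\cL)\le C$ by Lemma~\ref{lem:chains}.

Let $J=\lfloor\log_2q\rfloor$. For $0\le j<J$, let $A_j$ be a uniformly random $2^j$-element subset of a uniformly random line $L_j$, and let $A'_j$ be an independent copy of $A_j$. The following substitute for \eqref{eq:poincare} is proved in Appendix~\ref{app:plane}.

\begin{lemma}\label{lem:plane}
Every finite continuous elementary regularizer $f$ satisfies
\[
\sum_{j<J}\E\,\Gamma_{f^\circ}(u_{A_j},u_{A'_j})\le360\gap(f).
\]
\end{lemma}

Let $R$ be a sum of elementary regularizers with regret at most $B=c_1\sqrt{T\ln N}$. The operation $f\mapsto f^\circ$ preserves both kinds of elementary regularizer. By linearity, the inequality of Lemma~\ref{lem:plane} holds for $f=R^\circ$.

In its $j$th term, $R$ is evaluated at two points that differ by $\frac14(u_{A_j}-u_{A'_j})$. We have $\one_{L_j}\cdot u_{A_j}=1$ and $\E[\one_{L_j}\cdot u_{A'_j}]=1/q$. So the difference has dual norm at least $1/8$ with probability at least $1-2/q\ge1/2$. Lemma~\ref{lem:generic} gives $cJT/(2B)\le360B$, which is false for small $c_1$. \qed

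\begin{remark}\label{rem:greedy}
\citet{BGS17} state OMD with a projection after every step. It agrees with the lazy version while the iterates stay in the relative interior, but we do not prove a lower bound on its actual regret in general. Their \emph{guarantee} is covered for both versions. Suppose $R$ has range $D^2$ and is $\alpha$-strongly convex for the dual norm of an atomic ball containing $\cL$. Then $\gap(R^\circ)\le D^2$, and $\Gamma_R(x,x')\ge\alpha/512$ for the pairs in Lemma~\ref{lem:generic}(ii). For the two loss spaces $\cL(\cF)$ above and the corresponding sums $R$, the same proofs give $D^2/\alpha\ge c\ln N$. So the bound $D\sqrt{2T/\alpha}$ is $\Omega(\sqrt{T\ln N})$, however $\cL$ is covered by a Minkowski sum.
\end{remark}

\subsection{Arbitrary learners: the lower bound in \eqref{eq:any}}

We use a halving adversary, as in \citet{GCGM13}, with blocks of random signs, as in \citet{BPS09}. Many copies of it fit into one easy loss space because their supports are almost disjoint.

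Fix a library of at most $2^b$ learners, and let $\gamma^2=\min\{1,\omega/(C_1\ln(k\ln N))\}$ for a large constant $C_1$. Let $J=\lfloor\frac13\log_2N\rfloor$ and $n=\lfloor T/J\rfloor$. Generate a loss sequence as follows. Draw a uniformly random set $A_0$ of size $2^J$. In phase $j=1,\dots,J$, split $A_{j-1}$ into halves $H,H'$. For $n$ rounds play $\frac\gamma3\xi_t(\one_H-\one_{H'})$, where the $\xi_t$ are independent fair signs. Let $A_j$ be a half with the smaller loss in this phase. Pad the sequence with zeros.

Since $\one_H-\one_{H'}=\pm(2\one_{A_j}-\one_{A_{j-1}})$, all these losses lie in $\gamma\cL(\{A_0,\dots,A_J\})$.

The regret of a fixed learner to the expert in $A_J$ is $\frac\gamma3(X+Y)$. Here $X$ is a sum of at most $T$ martingale differences bounded by $1$. The variable $Y$ is the sum over phases of $|\sum_t\xi_t|$, so it has independent summands. Each of $X,Y$ has variance at most $T$. Also $\E X=0$ and $\E Y\ge J\sqrt{n/2}\ge\frac12\sqrt{JT}$. By Chebyshev's inequality, the regret is below $\frac\gamma{12}\sqrt{JT}$ with probability at most $64/J\le1/2$.

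Now generate $b+2$ independent sequences. With probability at least $1-2^b2^{-(b+2)}=3/4$, every learner in the library has regret at least $\frac\gamma{12}\sqrt{JT}$ on one of them. By Lemma~\ref{lem:random}, with probability at least $3/4$ any two of their initial sets share $O(k)$ elements. Fix an outcome with both properties, and let $\cF$ be the union of the $b+2$ chains. The space $\gamma\cL(\cF)$ contains all the losses played. By Lemma~\ref{lem:chains}, its regret factor is at most $\gamma^2C_1\ln(k\ln N)\le\omega$. Since $k\ln N=\ln(N+b)$, the bound follows. \qed

\section{Conclusion}

Sums of simple regularizers handle sparse, low-rank and noisy losses, but they do not capture low regret in general. On the affine plane, the standard building blocks gain only a constant factor over exponential weights. Every dictionary with polynomial-length descriptions fails in the same way on some loss space with polynomially many atoms. Theorem~\ref{thm:main} gives the exact order of the benefit from longer descriptions, and from using other algorithms.

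These lower bounds concern information, since the dictionary or library is fixed before the loss space. They do not address the running time of a learner that is given the full list of atoms. Other open directions are the actual regret of greedy mirror descent on our examples, and loss spaces that are not centrally symmetric.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Write $\cE=\cE(\cL)$ and $\|\cdot\|=\|\cdot\|^*_\cL$. If $\cE=0$, every loss vector is a multiple of $\one$ and all regrets vanish. Assume $\cE>0$.

\emph{The regularizer.} Let $-R(x)$ be the supremum of $\cE(X)$ over $\Delta_N$-valued $X$ with $\E X=x$. Then $-\cE\le R\le0$. Joining martingales that start at $x+h$ and $x-h$ by one initial sign gives
\begin{equation}\label{eq:midpoint}
\tfrac12R(x+h)+\tfrac12R(x-h)-R(x)\ge\|h\|^2 .
\end{equation}
A bounded midpoint convex function is convex and continuous on the relative interior of its domain. So $R_\cL(x)=\lim_{s\downarrow0}R((1-s)x+su)$ is a regularizer. It takes values in $[-\cE,0]$ and satisfies \eqref{eq:midpoint}.

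Let $F_t(p)=R_\cL(p)/\eta+\sum_{s<t}\ell_s\cdot p$, with minimizer $p_t$. Comparing $p_t$ with $(p+p_t)/2$ and using \eqref{eq:midpoint} gives $F_t(p)\ge F_t(p_t)+\|p-p_t\|^2/(2\eta)$. With $\delta=\|p_{t+1}-p_t\|$, it follows that
\[
F_{t+1}(p_{t+1})\ge F_t(p_t)+\ell_t\cdot p_t+\frac{\delta^2}{2\eta}-\delta\ge F_t(p_t)+\ell_t\cdot p_t-\frac\eta2 .
\]
Summing over $t$ bounds the regret by $\cE/\eta+\eta T/2$. This equals $\sqrt{2\cE T}$ for $\eta=\sqrt{2\cE/T}$.

\emph{The lower bound.} Take an $m$-step martingale in $\Delta_N$ with energy $e$, and put $s_t=\|h_t\|$. Freeze it once the running sum of the $s_t^2$ reaches $2\cE$. By Markov's inequality this happens with probability at most $e/(2\cE)$. The discarded part has conditional energy at most $\cE$, so the frozen martingale has energy at least $e/2$. Each $s_t^2$ is the energy of a one-step martingale and so is at most $\cE$. Hence the frozen martingale has $\sum_ts_t^2\le3\cE$ on every path.

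For $T>m$, put $n=(T-m)/(3\cE)$. Simulate step $t$ of the frozen martingale by a block of $\lfloor ns_t^2\rfloor+1$ rounds. Choose $g_t\in\cL$ with $g_t\cdot h_t=s_t$, and in each round of the block let the gain be $g_t$ times a fresh fair sign. Let $\Xi_t$ be the sum of these signs. Let $\epsilon_t$ be the sign of $\Xi_t$, with a fair coin for ties. The blocks use at most $T$ rounds. Fill any remaining rounds with a fixed vector of $\cL$ times fresh fair signs.

Every learner has expected gain zero. The mixture of experts $x_m$ has expected gain
\[
\sum_t\E[\Xi_t\,g_t\cdot x_m]=\sum_t\E[\Xi_t\,g_t\cdot x_t]=\sum_t\E[|\Xi_t|s_t]\ge\sqrt{n/2}\cdot\frac e2 .
\]
Therefore $\liminf_TV_T(\cL)^2/T\ge e^2/(24\cE)$. Let $e\to\cE$. \qed

\section{Proof of Lemma~\ref{lem:plane}}\label{app:plane}

The only property of the plane used here is that two distinct random points of a random line form a uniformly random pair of distinct points. Point--line incidences were used for a different separation, between online and private learning, by \citet{FX15}. The truncation below is modelled on the proof of the strong law for pairwise independent variables by \citet{Etemadi81}.

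\paragraph{Permutation-invariant functions.}
Let $f_j$ be the common value of $f^\circ(u_A)$ over sets of size $2^j$. The midpoint of $u_{A_j}$ and $u_{A'_j}$ is supported in some set of size $2^{j+1}$. Averaging over the permutations of that set shows that $f^\circ$ is at least $f_{j+1}$ at the midpoint. So the sum in the lemma is at most $f_0-f_J\le\gap(f^\circ)\le\gap(f)$.

\paragraph{A tail estimate.}
Let $n$ range over $1,2,4,\dots,2^{J-1}$. Regard $v\in\R^N$ as a random variable under the uniform distribution on points. For $n=2^j$, let $S_n$ and $S'_n$ be the sums of $v$ over $A_j$ and $A'_j$. Let $v^\lambda$ be $v$ clipped to $[-\lambda,\lambda]$, and put
\[
m(\lambda)=\E v^\lambda,\qquad \sigma(\lambda)=\E(v^\lambda)^2/\lambda=\E\min\{v^2/\lambda,\lambda\}.
\]
We have $\Pr(|v|>\lambda)\le\sigma(\lambda)/\lambda$. The values of $v^\lambda$ at two distinct random points have nonpositive covariance. A union bound and Chebyshev's inequality therefore give
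\begin{equation}\label{eq:cheb}
\Pr\big(|S_n-nm(\lambda)|\ge\lambda/2\big)\le5n\sigma(\lambda)/\lambda .
\end{equation}
Direct integration and summation give, for every $a>0$,
\begin{equation}\label{eq:sums}
\int_0^\infty\frac{\sigma(\lambda)}\lambda\,d\lambda=2\E|v|,\qquad\sum_{\lambda\in a2^{\mathbb Z}}\sigma(\lambda)\le4\E|v| .
\end{equation}
Define
\[
I_n(v)=\frac1n\E\min\{(S_n)_+,(S'_n)_-\}=\frac1n\int_0^\infty\Pr(S_n>t)\Pr(S_n<-t)\,dt .
\]
We claim that
\begin{equation}\label{eq:twosided}
\sum_nI_n(v)\le120\,\E|v| .
\end{equation}
Let $\lambda_n=\sup\{\lambda>0:n|m(\lambda)|>\lambda/2\}$, or $0$ if this set is empty. Split the integral defining $I_n$ at $\lambda_n$.

For $t>\lambda_n$, both probabilities are at most $\min\{1,5n\sigma(t)/t\}$ by \eqref{eq:cheb}. For any $\alpha\ge0$ we have $\sum_n\frac1n\min\{1,n\alpha\}^2\le4\alpha$. By \eqref{eq:sums}, these parts of the integrals contribute at most $40\E|v|$ in total.

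Now consider $t\le\lambda_n$, where $\lambda_n>0$. By continuity, $n|m(\lambda_n)|=\lambda_n/2$. So one of the events $\{S_n>0\}$ and $\{S_n<0\}$ is contained in the event of \eqref{eq:cheb} with $\lambda=\lambda_n$. This part of $I_n$ is therefore at most
\[
\min\{\lambda_n/n,\ 5\sigma(\lambda_n)\}.
\]
For each $\lambda\in2^{\mathbb Z}$, group together the values of $n$ with $\lambda_n\in[\lambda,2\lambda)$. On this interval $\sigma$ is at most $2\sigma(\lambda)$, and $m$ varies by at most $\lambda\Pr(|v|>\lambda)\le\sigma(\lambda)$. A group with at most two members thus contributes at most $20\sigma(\lambda)$. A larger group, with least member $n_1$, contains some $n'\ge4n_1$. Then
\[
\sigma(\lambda)\ge|m(\lambda_{n_1})|-|m(\lambda_{n'})|\ge\frac\lambda{2n_1}-\frac\lambda{4n_1}=\frac\lambda{4n_1},
\]
so the group contributes at most $\sum_{n\ge n_1}2\lambda/n\le4\lambda/n_1\le16\sigma(\lambda)$. By \eqref{eq:sums}, all groups together contribute at most $80\E|v|$. This proves \eqref{eq:twosided}.

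\paragraph{Ridge functions.}
A continuous convex function on a compact interval is a uniform limit of piecewise linear convex functions. Each of these is an affine function plus a nonnegative combination of functions $|z-a|$. On the simplex, $w\cdot x-a=(w-a\one)\cdot x$. So it suffices to treat $f(x)=|w\cdot x|$.

Replacing $w$ by $-w$ if necessary, assume $\E w=-\mu\le0$. Put $\beta=\E w_+$. Then $\E w_-=\beta+\mu$ and $\gap(f)=2\beta$. Also $f^\circ(x)=\frac12|v\cdot x|$ with $v=w-\mu\one$. For real $z,z'$, the quantity $\frac12(|z|+|z'|-|z+z'|)$ equals $\min\{|z|,|z'|\}$ if the signs are opposite, and is zero otherwise. Hence
\[
\E\,\Gamma_{f^\circ}(u_{A_j},u_{A'_j})=I_{2^j}(v).
\]

If $\mu\le2\beta$, then $\E|v|\le2\beta+2\mu\le6\beta$. So \eqref{eq:twosided} bounds the sum by $720\beta=360\gap(f)$.

If $\mu>2\beta$, then $\E v_-\le\beta+2\mu\le3\mu$. By the independence of $S_n$ and $S'_n$, we have $I_n(v)\le3\mu\Pr(S_n>0)$. The event $S_n>0$ forces the sum of $w_+$ over the sample to exceed $n\mu$. Apply \eqref{eq:cheb} to $w_+$ with $\lambda=n\mu$, and write $\sigma_+$ for the corresponding function $\sigma$. The clipped mean of $w_+$ is at most $\beta<\mu/2$, so $\Pr(S_n>0)\le5\sigma_+(n\mu)/\mu$. By \eqref{eq:sums},
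\[
\sum_nI_n(v)\le15\sum_n\sigma_+(n\mu)\le60\beta=30\gap(f).
\]
This completes the proof. \qed

\end{document}
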